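# A Short Proof of the Energy Bound for Light-First Tree Layouts

Claude

*Autonomous unpublished manuscript*

**Abstract**—On a spatial computer, a message costs energy equal to the distance it travels in a two-dimensional grid. Baumann et al. showed that if a bounded-degree tree with $n$ vertices is stored in light-first order on a distance-bound space-filling curve, then sending one message along every edge takes $O(n)$ energy. We prove this in a few lines, without their recurrence, induction, or minimization lemma. The proof rests on one observation: long edges end far apart. For trees with at most $\Delta$ children per vertex, it gives $O(\sqrt{\Delta}\,n)$ energy in place of their $O(\Delta n)$, which is optimal in the worst case. The same observation gives the same bound on the Z-order curve, which is not distance-bound.

## I. Introduction

Tree algorithms exchange many messages between parents and children. When communication cost grows with physical distance, their efficiency depends on where the vertices are stored. Baumann, Ben-Nun, Besta, Gianinazzi, Hoefler, and Luczynski [1] list the vertices in preorder, visiting smaller subtrees first, and place this list along a space-filling curve. They call the result *light-first order*.

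Their main theorem [1, Theorem 1] concerns *distance-bound* curves, on which positions $j$ apart are at grid distance $O(\sqrt j)$. It states that, on such a curve, the edges of a bounded-degree tree in light-first order have constant average length in the grid. Their algorithms for treefix sums and lowest common ancestors build on this fact. This paper gives a simpler proof of it.

### A. Methodology

We use the spatial computer model [2] and the layout of [1] without change. We first bound the edge lengths in the linear order, and only then pass to the grid. The proofs use no results from earlier papers.

### B. Limitations of State-of-the-Art

We know of two earlier routes to the main theorem and one to its Z-order variant.

*Energy recurrence:* The proof in [1] sets up a recurrence for the energy of a subtree and solves it by induction, with a hypothesis strengthened by two lower-order terms. The inductive step minimizes a weighted sum of square roots under ordering constraints. That minimization needs a further inequality, proved in an appendix. The resulting bound is linear in the maximum degree $\Delta$.

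*Counting long edges:* Gianinazzi et al. [3, Lemma 3] study the same linear order under the name *smallest-first*. They show that at most a $1/t$ fraction of the edges have length greater than $t\Delta$. This is the closest result to ours. Summing it over $t$ would also yield the main theorem, with the factor $\sqrt\Delta$, although [1] does not take this route. Its proof is again an induction over subtrees, with a strengthened hypothesis and several cases.

*Z-order diagonals:* For the Z-order curve, [1, Theorem 2] splits the cost of a message into a distance-bound part and a jump along a diagonal. The proof uses the main theorem and five further lemmas.

### C. Key Insights and Contributions

Our contribution is a spacing lemma with a two-line proof (Lemma 1). In light-first order with at most $\Delta$ children per vertex, two edges of length at least $L$ end at least $L/\Delta$ positions apart. Hence the $k$-th longest edge has length at most $\Delta n/k$, which is essentially the count of [3]. Summing square roots proves the main theorem (Theorem 1).

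The lemma also limits the number of long edges that end in any given interval. This lets us treat the Z-order curve without considering diagonals (Theorem 2).

Deriving a total length from a spacing inequality is a classical technique. Rosenkrantz, Stearns, and Lewis [4] use an inequality of the same form for nearest-neighbor tours. Alon and Azar [5] bound the $k$-th largest cost of a greedy online Steiner tree by a similar packing argument. What we add is that light-first order satisfies such an inequality.

### D. Limitations of the Proposed Approach

We simplify the analysis of the layout. We do not revisit the algorithms of [1] for creating the layout, treefix sums, or lowest common ancestors. For completeness, Section III-D covers local broadcasts and reductions in trees of unbounded degree. The construction there is that of [1], with a shorter verification.

## II. Background

### A. Model of Computation

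A spatial computer [2] is a two-dimensional grid of processors with $O(1)$ words of memory each. A processor sends and receives $O(1)$ messages per round. The **energy** of a computation is the total Manhattan distance traveled by its messages. Its **depth** is the length of the longest chain of dependent messages.

### B. Space-Filling Curves

A space-filling curve assigns the *positions* $0,1,2,\dots$ to the processors. Let $\operatorname{dist}(i,j)$ be the Manhattan distance between the processors at positions $i$ and $j$. The curve is **distance-bound** with constant $\alpha$ if
$$\operatorname{dist}(i,j)\le \alpha\sqrt{|i-j|}\qquad\text{for all } i,j .$$
The Hilbert and Peano curves are examples; see [1, Section III-B].

The **Z-order curve** traverses a square whose side is a power of two by recursively traversing its upper left, upper right, lower left, and lower right quadrants. A *block of level $h$* is an interval of positions $[q4^h,(q+1)4^h)$ with $q$ an integer. By construction, each such block fills a $2^h\times2^h$ square.

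### C. Trees

Let $T$ be a rooted tree with $n$ vertices, each with at most $\Delta\ge1$ children. In particular, $\Delta$ may be the maximum degree. We write $p(x)$ for the parent of $x$ and $s(x)$ for the number of descendants of $x$, including $x$ itself.

## III. Spatial Tree Layouts

Sections III-A and III-B contain the entire proof of the main theorem.

### A. Light-First Order

We identify each vertex with its position, so that the vertices are $0,\dots,n-1$ and the root is $0$. The tree is in **light-first order** if the children $c_1<\dots<c_d$ of every vertex $v$ satisfy
$$s(c_1)\le\dots\le s(c_d)\qquad\text{and}\qquad c_i=v+1+\sum_{j<i}s(c_j).$$
This is a preorder, so the descendants of $x$ fill the interval $[x,\,x+s(x))$.

We say that the edge from $p(x)$ to $x$ *ends* at $x$ and has *length* $\ell(x)=x-p(x)$. The length $\ell(c_i)=1+\sum_{j<i}s(c_j)$ is a sum of $i\le\Delta$ terms, none larger than $s(c_i)$. Thus every non-root vertex $x$ satisfies
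$$\ell(x)\le\Delta\, s(x). \tag{1}$$

Sending one message along every edge takes energy
$$E(T)=\sum_{x=1}^{n-1}\operatorname{dist}(p(x),x).$$
Light-first order on a given curve is **energy-bound** if $E(T)=O(n)$ for every fixed $\Delta$.

### B. Distance-Bound Curves

**Lemma 1 (Spacing).** *In light-first order, any two non-root vertices $x<y$ satisfy*
$$y-x\ \ge\ \min\{\ell(x),\ell(y)\}/\Delta .$$

*Proof:* If $y$ is a descendant of $x$, then $p(y)\ge x$, so $y-x\ge\ell(y)$. Otherwise $y-x\ge s(x)\ge\ell(x)/\Delta$ by (1). ∎

**Theorem 1.** *Let $T$ have at most $\Delta$ children per vertex and be stored in light-first order on a distance-bound curve with constant $\alpha$. Then $E(T)\le2\alpha\sqrt\Delta\,n$. In particular, this order is energy-bound.*

*Proof:* Let $L_1\ge\dots\ge L_{n-1}$ be the edge lengths, and consider the positions at which the $k$ longest edges end. The smallest of them is at least $L_k$, and by Lemma 1 they are at least $L_k/\Delta$ apart. Hence $kL_k/\Delta\le n$, and
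$$E(T)\ \le\ \alpha\sum_{k=1}^{n-1}\sqrt{L_k}\ \le\ \alpha\sqrt{\Delta n}\,\sum_{k=1}^{n-1}\frac1{\sqrt k}\ \le\ 2\alpha\sqrt\Delta\,n. \qquad ∎$$

No layout with one vertex per processor has a better worst-case dependence on $\Delta$. For $\Delta\ge2$ dividing $n$, take a path of $n/\Delta$ vertices, rooted at one end, and attach $\Delta-1$ leaves to each of its vertices. A processor has at most $2r(r+1)\le4r^2$ others within distance $r\ge1$. So the $j$-th nearest leaf attached to a path vertex is at distance at least $\sqrt j/2$ from it. Summing over $j<\Delta$ and over the path gives energy $\Omega(\sqrt\Delta\,n)$.

### C. Z-Light-First Order

On the Z-order curve, a short edge can be expensive if it joins two large blocks. Lemma 1 shows that few edges do so.

**Theorem 2.** *Let $T$ have at most $\Delta$ children per vertex and be stored in light-first order on the Z-order curve. Then $E(T)\le28\sqrt\Delta\,n$. In particular, this order is energy-bound.*

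*Proof:* Let $N_h$ be the number of edges that join different blocks of level $h$. If $H$ is the lowest level at which the two vertices of an edge share a block, then the edge costs at most $2(2^H-1)=\sum_{h<H}2^{h+1}$. Therefore
$$E(T)\le\sum_{h\ge0}2^{h+1}N_h .$$

Let $g\ge0$ be the least integer with $4^g\ge\Delta$. Fix a block of level $g+i$, where $i\ge0$, and number its positions $1,\dots,4^{g+i}$. An edge that enters the block and ends at number $r$ has length at least $r$. By Lemma 1, the entering edges that end in a range $(L,2L]$ therefore end more than $L/\Delta$ apart, so there are at most $\Delta\le4^g$ of them.

The block consists of its first $4^g$ positions and $2i$ such ranges, so at most $(2i+1)4^g$ edges enter it. No edge enters the block containing the root, and at most $n/4^{g+i}$ other blocks of this level contain vertices. Hence $N_{g+i}\le(2i+1)\,n/4^i$. Using $N_h\le n$ for $h<g$, and $2^g\le2\sqrt\Delta$, we obtain
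$$E(T)\ \le\ 2^{g+1}n\Bigl(1+\sum_{i\ge0}\frac{2i+1}{2^i}\Bigr)\ =\ 14\cdot2^g n\ \le\ 28\sqrt\Delta\,n. \qquad ∎$$

### D. Unbounded Degree Trees

For arbitrary degrees, [1] considers two operations, together called *local messaging*. In a *local broadcast*, every vertex delivers one common value to its children. In a *local reduce*, every vertex obtains the combination of its children's values under an associative operator. Both are routed through a virtual tree $\hat T$ in which siblings relay messages [1, Section III-D].

A *run* is a nonempty list of consecutive siblings. Its *head* is its first member, and its *weight* is the sum of $s$ over its members. To *split* a list of $m$ siblings, cut it into its first $\lfloor m/2\rfloor$ and last $\lceil m/2\rceil$ members and discard empty parts.

We build $\hat T$ from the root, starting with the run $R(0)=(0)$. At a vertex $x$, split the list of its children in $T$, and also split $R(x)\setminus\{x\}$. For each resulting run, make its head $y$ a child of $x$ in $\hat T$, call the run $R(y)$, and continue at $y$. Every vertex becomes a head exactly once and gets at most four children.

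**Lemma 2** (cf. [1, Lemma 8])**.** *If $T$ is in light-first order, then so is $\hat T$, with the same positions.*

*Proof:* The subtree of $x$ in $\hat T$ consists of the $T$-subtrees of the members of $R(x)$. It therefore fills an interval that starts at $x$ and whose size is the weight of $R(x)$. The intervals of the runs created at $x$ fill the rest of this interval, in the order listed. It remains to check that their weights do not decrease.

Within one split, the first part has no more members than the second, and none of its members has a larger subtree than any member of the second. Between the two splits, a run of children of $x$ weighs less than $s(x)$, while a run of later siblings of $x$ weighs at least $s(x)$. ∎

As in [1], each non-root vertex initially knows its index among its siblings, their number, and a reference to its right sibling. Each vertex also knows whether it is a leaf. If it is not, its first child is at the next position.

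**Theorem 3** ([1, Theorem 3])**.** *Let a tree of arbitrary degree be stored, with this information, in an energy-bound light-first order. Then local messaging takes $O(n)$ energy and $O(\log n)$ depth.*

*Proof:* For a local broadcast, each vertex $x$ sends its own value to the at most two heads obtained by splitting its children. It forwards the value it receives to the heads obtained by splitting $R(x)\setminus\{x\}$. Each forwarding step at least halves the number of members in the run, so the depth is $O(\log n)$. A local reduce reverses these messages and combines the values from left to right.

It remains for the vertices to find their neighbors in $\hat T$. For a non-root $x$, let $\operatorname{next}(x)$ be the sibling following the last member of $R(x)$, or nil if there is none. From its index and the number of its siblings, $x$ computes $|R(x)|$ by repeating the halving locally.

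- If $|R(x)|=1$, then $\operatorname{next}(x)$ is the right sibling of $x$.
- Otherwise, the right sibling $y$ of $x$ heads the first run of $R(x)\setminus\{x\}$, and $x$ asks it for $\operatorname{next}(y)$. If there is a second run, the answer is its head $z$, and $x$ asks $z$ for $\operatorname{next}(z)$. The last answer is $\operatorname{next}(x)$.

Likewise, every non-leaf asks its first child $y$ for $\operatorname{next}(y)$. Unless it is nil, this is the second head among its children, which it then contacts.

Each non-root vertex is contacted exactly once, by its parent in $\hat T$. It stores the sender and answers when it can, so $O(1)$ memory suffices. All vertices start simultaneously, and $\operatorname{next}(x)$ is known $O(1)$ messages after the values for runs with at most half as many members. The depth is again $O(\log n)$.

Altogether, $O(1)$ messages cross each edge of $\hat T$, and there are no other messages. By Lemma 2, $\hat T$ is a bounded-degree tree in an energy-bound light-first order, so the energy is $O(n)$. ∎

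## IV. Conclusion

In light-first order with at most $\Delta$ children per vertex, an edge of length $L$ leads to a subtree with at least $L/\Delta$ vertices, and this keeps long edges apart. That fact gives the worst-case optimal energy $O(\sqrt\Delta\,n)$ on distance-bound curves and on the Z-order curve. Through the virtual tree of [1], it also gives local messaging with linear energy on these curves for trees of any degree.
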